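# Minimax Optimality of a Two-Rate Shiryaev-Roberts Procedure for Brownian Drift Change Detection under a Fluctuating Hazard Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** A change in the drift of a Brownian motion is to be detected. The hazard rate of the change point is unknown and may vary by a factor $K$ in response to the observations. The case $K=1$ is the min-max problem of Banerjee and Moustakides. For $K\ge17$ and every false alarm period, the unique min-max test is shown to use a Shiryaev-Roberts statistic whose drift is multiplied by $K$ whenever it lies below its starting point. For every $K$, the same test is exactly min-max against rare changes, and the unrestricted min-max delay is found up to a vanishing term. As $K\to\infty$ the optimal delay approaches that of CUSUM at the rate $K^{-2/3}$, with an explicit constant.

## 1. INTRODUCTION

We observe the process
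$$\xi_t=w_t+\sqrt2\,(t-\tau)^+,\qquad t\ge0,\tag{1.1}$$
where $\{w_t\}$ is a Wiener process and $\tau$ is the change point. Other nonzero drifts reduce to $\sqrt2$ by scaling. A test is a stopping time $T$ of the filtration $\{\mathscr F_t\}$ of the observations. We write $\mathsf P_\infty,\mathsf E_\infty$ for the law and expectation when there is no change, and $u_t=\sqrt2\,\xi_t-t$ for the log-likelihood ratio.

Shiryaev (1963) solved the problem in which $\tau$ has a known zero-modified exponential law. Banerjee and Moustakides (2016) regarded both parameters of this law as unknown. They conjectured that a Shiryaev-Roberts test with a suitable starting point minimizes the worst-case delay.

In their model nothing is known about the size of the hazard rate, yet it is known to be perfectly constant and unrelated to the observations. We ask: *what is the min-max test if the unknown hazard rate is constant only up to a factor $K$?*

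To state the question rigorously, fix $K\ge1$. A *prior* is a triple $(\pi,\lambda,a)$, where $\pi\in[0,1]$, $\lambda>0$, and $a=\{a_t\}$ is a progressively measurable functional of the path with values in $[1,K]$. Let $Z$ be independent of $w$, with $\mathsf P(Z=0)=\pi$ and $\mathsf P(Z>z)=(1-\pi)e^{-\lambda z}$. Define $\tau$ by
$$B_\tau=Z,\qquad B_t=\int_0^ta_s\,ds.\tag{1.2}$$
Here $a$ can be evaluated on either $w$ or $\xi$, because the two agree up to $\tau$. The hazard rate of the change is therefore $\lambda a_t\in[\lambda,K\lambda]$.

With $\mathscr D(T,\pi,\lambda,a)=\mathsf E[T-\tau\mid T>\tau]$, set
$$J_K(T)=\sup_{\pi,\lambda,a}\mathscr D(T,\pi,\lambda,a),\qquad J_K^0(T)=\limsup_{\lambda\to0}\ \sup_{\pi,a}\mathscr D(T,\pi,\lambda,a).\tag{1.3}$$
The second measure takes only rare changes into account, and $J_K^0\le J_K$. Given $\gamma>0$, our problems are
$$V_K(\gamma)=\inf_TJ_K(T),\qquad V_K^0(\gamma)=\inf_TJ^0_K(T),\qquad\text{subject to: }\mathsf E_\infty[T]\ge\gamma.\tag{1.4}$$
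The measure $J_1$ is that of Banerjee and Moustakides. Since $\mathscr F_0$ is trivial, the constraint implies $T>0$. The following lemma expresses the performance under $\mathsf P_\infty$.

**Lemma 1.1.** *Let $T>0$, and let $\{\varphi_t\}$ be progressively measurable and bounded on $[0,T)$. Then*
$$\mathsf E[\varphi_\tau\mathbb 1_{\{T>\tau\}}]=\pi\varphi_0+(1-\pi)\lambda\,\mathsf E_\infty\Big[\int_0^Ta_te^{-\lambda B_t}\varphi_t\,dt\Big],\tag{1.5}$$
$$\mathsf E[(T-\tau)^+]=\mathsf E_\infty\Big[\int_0^Te^{u_t}\Big\{\pi+(1-\pi)\lambda\int_0^ta_se^{-\lambda B_s-u_s}ds\Big\}dt\Big].\tag{1.6}$$

*Proof.* The variable $\varphi_\tau\mathbb 1_{\{T>\tau\}}$ can be evaluated on $w$. Given $w$, the law of $\tau$ has the atom $\pi$ at zero and the density $(1-\pi)\lambda a_te^{-\lambda B_t}$. This gives (1.5).

Given $Z$, the time $\tau$ is a stopping time. By Girsanov's theorem, the conditional law of $\xi$ on $\mathscr F_t$ has density $e^{u_t-u_{t\wedge\tau}}$ with respect to $\mathsf P_\infty$. Using this in $\int_0^\infty\mathsf P(\tau\le t<T)\,dt$ and averaging over $Z$ gives (1.6). ∎

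### 1.1. Saddle-Point Problem

For $r>0$ put $\pi_\lambda=\lambda r/(1+\lambda r)$. We look for $r$, a process $a^*$, a feasible test $T_*$ and a number $d$ such that
$$\liminf_{\lambda'\to0}\mathscr D(T,\pi_{\lambda'},\lambda',a^*)\ \ge\ d\ \ge\ \mathscr D(T_*,\pi,\lambda,a)\tag{1.7}$$
for every feasible $T$ and every prior. Then $T_*$ solves both problems in (1.4).

The form of the solution can be guessed. Nature should use the high hazard rate when the delay that would follow an immediate change exceeds $d$, and the low rate otherwise. Since $\pi$ is also hers to choose, the delay after a change at time zero should equal $d$. The hazard rate should therefore switch exactly when the test statistic crosses its own starting point.

## 2. MAIN RESULTS

Fix $r>0$ and define the *two-rate Shiryaev-Roberts statistic*
$$dR_t=\alpha(R_t)\,dt+\sqrt2R_t\,d\xi_t,\qquad \alpha(x)=\begin{cases}K,&x\le r,\\ 1,&x>r.\end{cases}\tag{2.1}$$
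The equation for $\log R_t$ has additive noise and a locally bounded drift, so it has a unique local strong solution (Zvonkin, 1974). The solution is global because $R_t=e^{u_t}\{R_0+\int_0^te^{-u_s}\alpha(R_s)ds\}$. For $0<x<A$, let $T(x,A)$ be the first time that $R_t$ reaches $A$ when $R_0=x$.

Under $\mathsf P_\infty$ the generator of $R_t$ is
$$\mathcal Lv=x^2v''+\alpha v'=\frac{x^2}{\omega}(\omega v')',\qquad\omega(x)=e^{\alpha(x)(1/r-1/x)}.\tag{2.2}$$
After the change it is $\mathcal Lv+2xv'$. Note that $\omega(0+)=0$, $\omega(r)=1$ and $d\omega=\alpha\omega x^{-2}dx$.

Let $p(x)=\{x\omega(x)\}^{-1}\int_0^x\omega(y)dy$. Define three functions, all vanishing at $r$, by
$$G'(x)=\frac{p(x)}x,\qquad H'(x)=\frac1{\omega(x)}\int_0^x\frac{d\omega}{\alpha},\qquad f'(x)=\frac1{\omega(x)}\int_0^xG\,d\omega.\tag{2.3}$$
From (2.2) and $(xp)'=1-\alpha p/x$ we obtain
$$\mathcal LG=1-2p=1-2xG',\qquad\mathcal LH=1,\qquad\mathcal Lf=\alpha G.\tag{2.4}$$

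Call $v$ *regular* on $(0,A]$ if it is $C^1$ and piecewise $C^2$, with $v'$ and $\mathcal Lv$ bounded. Itô's formula applies to such functions. The functions $G,H,f$ are regular, since $p(x)\le x/K$ near zero by (5.1) below.

**Lemma 2.1.** *For $T=T(x,A)$ and any prior,*
$$\mathsf E_\infty[T]=H(A)-H(x),\qquad\mathsf E_\infty\Big[\int_0^T\alpha(R_t)G(R_t)dt\Big]=f(A)-f(x),\tag{2.5}$$
$$\mathsf E[(T-\tau)^+]=\mathsf E\big[\{G(A)-G(R_\tau)\}\mathbb 1_{\{T>\tau\}}\big].\tag{2.6}$$

*Proof.* Apply Itô's formula and (2.4) to $H$ and $f$ on $[0,T\wedge n]$ under $\mathsf P_\infty$. Apply them to $G$ on $[\tau\wedge T\wedge n,\,T\wedge n]$ under the prior, in the filtration enlarged by $Z$. Since $H$ and $G$ are bounded on $(0,A]$, both $\mathsf E_\infty[T]$ and $\mathsf E[(T-\tau)^+]$ are finite. Now let $n\to\infty$. ∎

The next lemma supplies the lower bound. Its proof uses the priors in (1.7) with $a^*_t=\alpha(R_t)$.

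**Lemma 2.2.** *Let $r>0$ and $H(A)=\gamma$. Every $T$ with $\mathsf E_\infty[T]\ge\gamma$ satisfies*
$$J_K^0(T)\ge G(A)-f(A)/A.$$
*The inequality is strict unless $T=T(r,A)$ $\mathsf P_\infty$-almost surely.*

*Proof.* See the Appendix. ∎

The delay of $T(r,A)$ after a change at time zero is $G(A)$. To make it equal to the lower bound, we choose $r<A$ so that
$$H(A)=\gamma,\qquad f(A)=0.\tag{2.7}$$
To locate the solutions, let $E_1(z)=\int_z^\infty s^{-1}e^{-s}ds$ and
$$\Delta(z)=\frac1{e^zE_1(z)}-1-(K-1)(1-e^{-z/K}).\tag{2.8}$$

**Lemma 2.3.** *The function $\Delta$ is increasing and has a unique zero $z_K>0$. If $K\ge17$, then $z_K>2$. For every $K\ge1$ and $\gamma>0$, system (2.7) has a solution, and every solution satisfies $r<r_K:=K/z_K$. For fixed $K$, the solutions satisfy $r\to0$ as $\gamma\to0$.*

*Proof.* See the Appendix. ∎

Fix a solution $(r_*,A_*)$ of (2.7). Our test is $T_*=T(r_*,A_*)$, with switching level $r=r_*$. For $K=1$ it is the test of Banerjee and Moustakides.

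### 2.1. Optimality of the Two-Rate Test

All our upper bounds come from one verification lemma.

**Lemma 2.4.** *Let $r\le x<A$, $\lambda>0$ and $\varepsilon\ge0$. Suppose that $v$ is regular on $(0,A]$, that $v(x)=0\le v(A)$, and that*
$$\mathcal Lv-\lambda kv\le k(G+\varepsilon)\qquad\text{for all }k\in[1,K].\tag{2.9}$$
*Then $\mathscr D(T(x,A),\pi,\lambda,a)\le G(A)+\varepsilon$ for all $\pi$ and $a$.*

*Proof.* Let $T=T(x,A)$. Itô's formula for $e^{-\lambda B_t}v(R_t)$ and (2.9) with $k=a_t$ give
$$\mathsf E_\infty\Big[\int_0^Ta_te^{-\lambda B_t}\{G(R_t)+\varepsilon\}dt\Big]\ge v(A)\,\mathsf E_\infty[e^{-\lambda B_T}]\ge0.$$
Since $G(x)\ge0$, formula (1.5) yields $\mathsf E[\{G(R_\tau)+\varepsilon\}\mathbb 1_{\{T>\tau\}}]\ge0$. The claim follows from (2.6). ∎

**Theorem 2.1.** *For every $K\ge1$ and $\gamma>0$, the test $T_*$ is the almost surely unique minimizer of $J_K^0$ subject to $\mathsf E_\infty[T]\ge\gamma$, and $V_K^0(\gamma)=G(A_*)$. Moreover, for every prior,*
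$$\mathscr D(T_*,\pi,\lambda,a)\le G(A_*)+\lambda\sup_{(0,A_*]}|f|.$$

*Proof.* We have $G\le0$ where $\alpha=K$, and $G\ge0$ where $\alpha=1$. Hence $\mathcal Lf=\alpha G\le kG$ for all $k\in[1,K]$. Lemma 2.4 with $v=f$ and $\varepsilon=\lambda\sup|f|$ gives the displayed bound. The test is feasible by (2.5), and Lemma 2.2 gives the rest. ∎

To cover all $\lambda$ we must remove the error term. The next lemma, which is the main technical step, does this.

**Lemma 2.5.** *Let $K\ge2$, and let $(r,A)$ solve (2.7) with $r\le K/2$. For every $\lambda>0$ there is a regular function $f_\lambda$ on $(0,A]$ such that*
$$\mathcal Lf_\lambda=\alpha\,(G+\lambda f_\lambda),\qquad f_\lambda(r)=0\le f_\lambda(A),\tag{2.10}$$
*and such that $G+\lambda f_\lambda$ is nonpositive on $(0,r]$ and nonnegative on $[r,A]$.*

*Proof.* See the Appendix. ∎

**Theorem 2.2.** *Let $K\ge17$. For every $\gamma>0$, the test $T_*$ is the almost surely unique minimizer of $J_K$ subject to $\mathsf E_\infty[T]\ge\gamma$, and*
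$$V_K(\gamma)=G(A_*).$$
*The same holds for $2\le K<17$ whenever $r_*\le K/2$, and in particular for all sufficiently small $\gamma$.*

*Proof.* By Lemma 2.3 we have $r_*\le K/2$ in each case. The signs in Lemma 2.5 give $\mathcal Lf_\lambda\le k(G+\lambda f_\lambda)$ for all $k\in[1,K]$. This is (2.9) with $\varepsilon=0$, so $J_K(T_*)\le G(A_*)$. By Lemma 2.2, every other feasible test has $J_K(T)\ge J_K^0(T)>G(A_*)$. ∎

### 2.2. Limiting Performance

Let $\nu>0$ solve $e^\nu-1-\nu=\gamma$. The CUSUM test with threshold $\nu$ is optimal for Lorden's criterion, with delay $\nu-1+e^{-\nu}$ (Beibel, 1996; Shiryaev, 1996). The next theorem measures what is gained over this benchmark by a bound on the fluctuations of the hazard rate.

**Theorem 2.3.** (i) *Fix any $K\ge1$. Let $q_K=Ke^{z_K}E_1(z_K)$, and let $\mathbf C$ be Euler's constant. As $\gamma\to\infty$, both $V_K(\gamma)$ and $V_K^0(\gamma)$ equal $\log\gamma-C_K+o(1)$, where*
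$$C_K=\mathbf C+E_1(1/r_K)+q_K(1-e^{-1/r_K})-\log q_K.\tag{2.11}$$

(ii) *Fix $\gamma>0$ and put $\kappa=(\cosh\nu-1-\nu^2/2)/(e^\nu-1)$. As $K\to\infty$, we have $r_*\sim\kappa^{1/3}K^{2/3}$, $\log(A_*/r_*)\to\nu$, and*
$$V_K(\gamma)=\nu-1+e^{-\nu}-\tfrac32(1-e^{-\nu})\,(\kappa/K)^{2/3}+o(K^{-2/3}).\tag{2.12}$$

*Proof.* See the Appendix. ∎

## 3. EXAMPLES

The following rounded values come from (2.8) and (2.11).

| $K$ | 1 | 2 | 5 | 17 | 100 |
|---|---|---|---|---|---|
| $r_K$ | 2.30 | 3.03 | 4.54 | 8.35 | 22.3 |
| $C_K$ | 1.58 | 1.41 | 1.25 | 1.12 | 1.04 |

The delay of CUSUM is $\log\gamma-1+o(1)$, so the limiting gain is $C_K-1$. For $K=1$ it is exactly Euler's constant. A factor of five in the hazard rate removes more than half of it.

For the two false alarm periods studied by Banerjee and Moustakides, the leading terms of (2.12) are
$$V_K(5)\approx1.214-0.34\,K^{-2/3},\qquad V_K(20)\approx2.227-0.59\,K^{-2/3}.$$

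The last example shows that the second inequality in (1.7) needs some restriction on $K$ or $\gamma$. Let $1\le K\le3/2$ and $r=5K/3$. Since $e^{0.6}E_1(0.6)=0.8279\ldots$, we have $\Delta(0.6)>0$. By (5.5) below, $f'$ has a positive limit at infinity. As $f'(r)<0$, the function $f$ has a zero $A>r$, and $(r,A)$ solves (2.7) for $\gamma=H(A)$.

By (5.1), $p(r)=0.503\ldots>1/2$. Itô's formula and (2.4) give, as $\lambda\to\infty$,
$$\lambda^2\,\mathsf E_\infty\Big[\int_0^{T_*}e^{-\lambda t}G(R_t)dt\Big]\le\lambda\,\mathsf E_\infty\Big[\int_0^{T_*}e^{-\lambda t}\{1-2p(R_t)\}dt\Big]\to1-2p(r)<0.$$
By (1.5) and (2.6), an exponential prior with a large rate then gives $T_*$ a delay above $G(A)$. This applies to $K=1$ as well, so the inequality conjectured for that case cannot hold for every $\gamma$.

## 4. DISCUSSION

The two-rate test joins the two classical procedures. At $K=1$ it is the Shiryaev-Roberts test with a head start. In general, $\log(R_t/r_*)$ follows $u_t$ with an additional upward drift, which is at least $K/r_*$ below zero and at most $1/r_*$ above zero. By Theorem 2.3(ii), the first bound grows like $K^{1/3}$, the second vanishes, and the threshold tends to $\nu$. The reflecting barrier of CUSUM thus appears as the limit of the switching level.

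The formulation, and the choice of the starting point by equalizing over $\pi$, come from Banerjee and Moustakides (2016). For $K=1$, the optimality in Theorem 2.1 is essentially their result for $\lambda=0$. They left the passage to all $\lambda>0$ as a conjecture. Theorem 2.2 makes that passage, for every $\gamma$, over a larger class of priors and with a different test.

Lower bounds from improper uniform priors go back to Shiryaev (1963); see also Feinberg and Shiryaev (2006) and, with a head start, Polunchenko and Tartakovsky (2010). The constant $C_1=1+\mathbf C$ is Shiryaev's. Optimality up to $o(1)$ for Pollak's criterion was proved by Pollak (1985) and Tartakovsky, Pollak and Polunchenko (2012) in discrete time, and by Polunchenko (2016) for Brownian motion. Tajer (2026) characterizes Pollak's min-max value in discrete time and approaches it by statistics with deterministic time-varying weights. In all these works the change point does not react to the data.

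Change points that do react were used by Ritov (1990) and Beibel (1996) to prove the optimality of CUSUM. We borrow from them the idea of a least favorable prior driven by the test statistic. Moustakides (2008) gave a general framework for such models and showed that the worst case over all of them is Lorden's criterion. He also solved the case in which changes can occur only at observable Poisson times. Our priors form an uncertainty class within his framework.

Bounded ratios are a standard way to describe an uncertain prior (DeRobertis and Hartigan, 1981). Ekström and Vaicenavicius (2017) bound the loss caused by a misspecified intensity in the Bayesian problem. We know of no earlier exact min-max solution for a hazard rate that reacts to the observations by a bounded factor.

The constant 17 comes from our estimates, and we do not claim that it is the smallest possible. For $K<17$, outside the range of Theorem 2.2, we have found the exact minimizer of $J_K^0$, but we have determined the min-max value of $J_K$ only up to $o(1)$.

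## 5. APPENDIX

Throughout we write
$$\beta=1/r,\quad\rho=r/K,\quad p_0=p(r),\quad\sigma=-f'(r),\quad h(x)=e^{1/x}E_1(1/x)=\int_0^\infty\frac{xe^{-s}}{1+xs}ds.$$
We first collect some formulas. We have
$$p(x)=\int_0^1\exp\Big\{-\int_t^1\frac{\alpha(xs)}{xs}\frac{ds}s\Big\}dt.$$
Since $\alpha(x)/x$ is strictly decreasing, $p$ is strictly increasing, with values in $(0,1)$.

For $x\le r$, substitute $K/y=K/x+s$ in the definition of $p$ and integrate by parts. This gives
$$p(x)=\int_0^\infty\frac{xs}{K+xs}e^{-s}ds=1-\frac Kx\,h(x/K).\tag{5.1}$$
Hence $p$ is concave on $(0,r]$, so $xp'\le p$ there. Jensen's inequality gives $p_0\le\rho/(1+\rho)$. Also $\sigma=\int_0^r\omega p\,dx/x=K^{-1}\int_0^rxp\,d\omega$, and $\omega(x)\{h(x/K)-p(x)\}$ is a primitive of $\omega p/x$. Therefore
$$\sigma=h(\rho)-p_0,\qquad0<\sigma\le\rho p_0\le\rho^2.\tag{5.2}$$

For $x\ge r$ we have $H'=1-(1-K^{-1})/\omega\in[K^{-1},1]$. The function $q=x(1-p)$ satisfies $q(r)=Kh(\rho)$, $q'=G'$ and $(qe^{-1/x})'=e^{-1/x}/x$. Thus
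$$q(r)+G(x)=x\{1-p(x)\}=e^{1/x}\{q(r)e^{-\beta}+E_1(1/x)-E_1(\beta)\}.\tag{5.3}$$

Let $n(b)=1/b-1/(e^b-1)$. This is the mean of the density proportional to $e^{-bs}$ on $[0,1]$, so it decreases from $n(0+)=1/2$. For $x\ge r$,
$$Q(x):=\int_x^\infty G\,d\omega=e^\beta(1-e^{-1/x})\{1+G-(1-p)\,n(1/x)\}.\tag{5.4}$$
Indeed, with $b=1/x$ the right side is $e^\beta[(1+G)(1-e^{-b})-q\{1-(1+b)e^{-b}\}]$. It vanishes at infinity, and $q'=G'=pb$ shows that its derivative is $-G\omega'$.

From (5.2), (5.4) and $r(1-p_0)=Kh(\rho)$ we obtain, for $x\ge r$,
$$\omega f'=Q(r)-\sigma-Q,\qquad Q(r)-\sigma=e^\beta h(\rho)\,\Delta(1/\rho).\tag{5.5}$$

**Proof of Lemma 2.2:** Let $R_0=r$, $S=T(r,A)$ and $d=G(A)-f(A)/A$. Use the prior $(\pi_\lambda,\lambda,a)$ with $a_t=\alpha(R_t)$. By Lemma 1.1, $\mathscr D=N_\lambda(T)/D_\lambda(T)$, where
$$N_\lambda(T)=\mathsf E_\infty\Big[\int_0^TY_t\,dt\Big],\qquad D_\lambda(T)=r+\mathsf E_\infty\Big[\int_0^Ta_te^{-\lambda B_t}dt\Big],$$
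and $dY_t=a_te^{-\lambda B_t}dt+\sqrt2Y_t\,d\xi_t$, $Y_0=r$. As $\lambda\downarrow0$ these quantities increase to
$$N(T)=\mathsf E_\infty\Big[\int_0^TR_t\,dt\Big],\qquad D(T)=r+\mathsf E_\infty\Big[\int_0^T\alpha(R_t)dt\Big].$$
By (2.1), $D(S)=A$. Apply (1.5) to (2.6), divide by $(1-\pi_\lambda)\lambda$ and let $\lambda\to0$. With (2.5) this gives $N(S)=AG(A)-f(A)$. Hence $d=N(S)/D(S)>0$.

*Suppose that $\mathsf E_\infty[T]<\infty$.* The function $m(x)=x-d\,\alpha(x)$ is strictly increasing. Let $c$ be its average over $(0,A)$ with respect to $d\omega/\alpha$. Define $v=0$ on $[A,\infty)$ and
$$v'(x)=\frac1{\omega(x)}\int_0^x(c-m)\frac{d\omega}\alpha,\qquad x\le A.$$
Then $v'(A)=0$, and $v'>0$ and $v<0$ on $(0,A)$. Also $\mathcal Lv=c-m$ below $A$, while $\mathcal Lv=0>c-m$ above $A$. Itô's formula yields
$$N(T)-dD(T)=-dr+\mathsf E_\infty\Big[\int_0^Tm(R_t)dt\Big]\ge-dr+v(r)+c\,\mathsf E_\infty[T]-\mathsf E_\infty[v(R_T)].$$
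For $T=S$ there is equality, and it reads $0=-dr+v(r)+c\gamma$. Therefore $c>0$ and
$$N(T)-dD(T)\ge c\,(\mathsf E_\infty[T]-\gamma)-\mathsf E_\infty[v(R_T)]\ge0.$$
So $J_K^0(T)\ge N(T)/D(T)\ge d$. Equality forces $\mathsf E_\infty[T]=\gamma$ and $R_T\ge A$. Then $T\ge S$ and the two have the same mean, so $T=S$.

*Suppose that $\mathsf E_\infty[T]=\infty$.* Then $D_\lambda(T)$ is finite and tends to infinity. For $M>0$ consider the bounded function
$$v(y)=\int_0^y\min\{M,\tfrac12\log^+(2KMe^{2M}/s)\}\,ds.$$
For $y<2KM$ we have $v'=M$. For $y>2KM$ we have $y+y^2v''\ge y/2\ge KM$. Hence $y+y^2v''+kv'\ge kM$ for all $k\in[0,K]$. Itô's formula for $v(Y_t)$ gives
$$N_\lambda(T)+\sup v\ge M\{D_\lambda(T)-r\}.$$
As $M$ is arbitrary, $N_\lambda(T)/D_\lambda(T)\to\infty$. ∎

**Proof of Lemma 2.3:** Since $e^zE_1(z)=\int_0^\infty e^{-s}(z+s)^{-1}ds$, the Cauchy-Schwarz inequality shows that its reciprocal has derivative at least 1. Hence $\Delta'\ge1/K$. Together with $\Delta(0+)=-1$, this gives the unique zero.

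The term $(K-1)(1-e^{-z/K})=(1-K^{-1})\int_0^ze^{-s/K}ds$ increases with $K$. We use one numerical value (Abramowitz and Stegun, 1964, Chapter 5):
$$h(1/2)=e^2E_1(2)=0.36132\ldots>13/36.\tag{5.6}$$
For $K\ge17$, the inequality $1-e^{-s}\ge s-s^2/2$ now gives
$$\Delta(2)<\tfrac{23}{13}-16(1-e^{-2/17})\le\tfrac{23}{13}-\tfrac{512}{289}<0.$$
Thus $z_K>2$.

For each $r$, the equation $H(A)=\gamma$ has a unique root. It is continuous in $r$ and satisfies $\gamma\le A-r\le K\gamma$. On $[r,A]$, integration by parts gives
$$f'(x)=-\frac\sigma{\omega(x)}+I(x),\qquad I(x)=\int_r^x\frac{p(y)}y(1-e^{1/x-1/y})\,dy.$$
The function $I$ is increasing and at most $K\gamma/r$. Also $p(y)\ge y^{-1}\int_r^ye^{-1/t}dt$. Averaging $f'$ over $[r,A]$, we get
$$\delta(r)-\rho^2\ \le\ \frac{f(A)}{A-r}\ \le\ \frac{K\gamma}r-\sigma e^{-\beta},\tag{5.7}$$
where
$$\delta(r)=\frac1\gamma\iiint_{r<t<y<x<r+\gamma}y^{-2}e^{-1/t}(1-e^{1/x-1/y})\,dt\,dy\,dx.$$
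The function $\delta$ is continuous and positive on $[0,\infty)$, and it does not depend on $K$. Hence $f(A)>0$ for small $r$. For large $r$ we have $f(A)<0$, because $\sigma\to\infty$ by (5.2). So (2.7) has a solution.

At any solution, $f'$ vanishes somewhere in $(r,A)$. By (5.5) this implies $Q(r)>\sigma$, that is, $r<r_K$. Finally, (5.7) gives $r\sigma e^{-\beta}\le K\gamma$. The left side is continuous and positive for $r\in(0,r_K]$, so $r\to0$ as $\gamma\to0$. ∎

**Proof of Lemma 2.5:** Since $\rho\le1/2$, formulas (5.1) and (5.6) give $p_0\le1-2h(1/2)<5/18$. Define
$$\theta=G'(r)/\sigma,\qquad W=G+\theta f,$$
so that $W(r)=W'(r)=0$. Steps 1 to 3 establish two positivity properties of $W$ that do not involve $\lambda$. Steps 4 and 5 deduce the lemma from them.

*Step 1: $W\ge0$ on $(0,r]$.* On this interval $\mathcal LW=1-2p+K\theta G$. By (5.2), $K\theta=p_0/(\rho\sigma)\ge\rho^{-2}\ge4$. Hence
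$$x(\mathcal LW)'=K\theta p-2xp'>0.$$
It follows that $\omega W'=K^{-1}\int_0^x\mathcal LW\,d\omega$ is a convex function of $\omega$. It vanishes at both ends, so $W'\le0$ and $W\ge W(r)=0$.

*Step 2: a minorant of $W$ with nonnegative integral.* For $x\ge r$ put
$$U(x)=G(x)-\bar\theta\int_r^x\frac{Q(y)}{\omega(y)}dy,\qquad\bar\theta=\frac{G'(r)}{Q(r)}.$$
We know that $\sigma<Q(r)$ and that $Q$ decreases. By (5.5),
$$\theta\omega f'=G'(r)\Big\{\frac{Q(r)-Q}\sigma-1\Big\}\ge-\bar\theta Q.$$
Hence $W\ge U$ on $[r,\infty)$. We claim that $\int_r^\infty U\,d\omega>0$. By Fubini's theorem,
$$\int_r^\infty U\,d\omega=Q(r)-\bar\theta\int_r^\infty Q(x)(e^{1/x}-1)\,dx.$$

Write $\langle\cdot\rangle$ for the average under the probability density $r/x^2$ on $[r,\infty)$. Since $\sinh(t)/t$ increases,
$$e^\beta(1-e^{-1/x})(e^{1/x}-1)=4e^\beta\sinh^2\frac1{2x}\le(e^\beta-1)^2\frac{r^2}{x^2}.$$
With (5.4) and $n(1/x)\ge n(\beta)$, this gives
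$$\int_r^\infty Q(x)(e^{1/x}-1)\,dx\le r(e^\beta-1)^2\,\big\langle1+G-(1-p)\,n(\beta)\big\rangle.$$
Integration by parts shows that $\langle G\rangle=\langle p\rangle$. By (5.3) we have $1-p\ge(1-p_0)r/x$, so $\langle1-p\rangle\ge(1-p_0)/2$.

Set $s=1-(1-p_0)n(\beta)$. Then $s\ge(1+p_0)/2$ and $Q(r)=(e^\beta-1)s$. The average in the last display is at most
$$2-\tfrac12\{1+n(\beta)\}(1-p_0)=1+\tfrac12(p_0+s).$$
Consequently
$$\frac{Q(r)}{(e^\beta-1)^2}\int_r^\infty U\,d\omega\ \ge\ s^2-p_0\Big(1+\frac{p_0+s}2\Big)\ \ge\ \frac{1-3p_0-2p_0^2}4\ >\ 0.$$
The second inequality holds because the middle expression increases in $s$ for $s\ge(1+p_0)/2$. The third holds because $p_0<5/18$.

*Step 3: the sign of the minorant.* For $x>r$ let
$$\eta=xp'/p=1/p-1-1/x.$$
We first show that $\eta$ decreases. Write $b=1/x$, and use dots for derivatives with respect to $\log x$. Then
$$\dot\eta=b-\eta/p=b-\eta(1+b+\eta).$$
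From $p_0\le\rho/(1+\rho)$ we get $\eta(r+)\ge(K-1)\beta\ge\beta$. Thus $\dot\eta(r+)<0$. At a first zero of $\dot\eta$ we would have $\eta=bp>0$ and
$$\ddot\eta=-b(1-\eta)=-\eta-\eta^2<0.$$
This is impossible for a function that reaches zero from below.

Now $\mathcal LU=1-2p+\bar\theta G$ is positive at $r$, and $x(\mathcal LU)'=p(\bar\theta-2\eta)$. Hence $\mathcal LU$ first decreases and then increases, where either phase may be absent. Its successive signs therefore form an initial segment of $+,-,+$.

These are also the signs of $(\omega U')'$. The function $\omega U'=\omega p/x-\bar\theta Q$ vanishes at $r$ and at infinity, so it is negative throughout a final increasing phase. Thus $U'$ is first positive and changes sign at most once. Since $U(r)=0$, the same is true of $U$.

Let $\phi\ge0$ be nonincreasing on $[r,A]$, and extend it by zero. If $U$ changes sign at $x_1$, then $U\phi\ge\phi(x_1)U$ everywhere. Otherwise $U\ge0$. In both cases Step 2 gives
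$$\int_r^AW\phi\,d\omega\ge\int_r^\infty U\phi\,d\omega\ge0.\tag{5.8}$$

*Step 4: construction of $f_\lambda$.* For continuous $g$ on $[0,A]$, consider the Volterra equation
$$v(x)=v(0)+\int_0^x\frac1{\omega(y)}\int_0^y(g+\lambda v)\,d\omega\,dy.$$
The inner term is an average of $g+\lambda v$, so Picard iteration converges. It gives a regular solution of $(\mathcal L-\lambda\alpha)v=\alpha g$. With $g=0$ and $v(0)=1$ we get a positive solution $\chi$ of the homogeneous equation. With $g=G$, subtracting a multiple of $\chi$ gives a solution $f_\lambda$ such that $f_\lambda(r)=0$.

Let $\phi$ solve $\mathcal L\phi=\lambda\phi$ on $[r,A]$, with $\phi(A)=0$ and $\phi'(A)=-1$. Integrating $d(\omega\phi')=\lambda\phi\,d\omega$ backwards shows that $\phi$ is positive and decreasing on $[r,A)$. For any regular $v$,
$$d\{\omega(v'\chi-v\chi')\}=\chi\,\alpha^{-1}(\mathcal Lv-\lambda\alpha v)\,d\omega,\tag{5.9}$$
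and the same identity holds on $[r,A]$ with $\phi$ in place of $\chi$.

Take $\psi=f_\lambda-\frac\theta{\theta+\lambda}f$. Then $\psi(r)=0$, $\psi(A)=f_\lambda(A)$, and
$$(\mathcal L-\lambda\alpha)\psi=\frac\lambda{\theta+\lambda}\,\alpha W.$$
Integrating (5.9) over $(0,r]$, and its version for $\phi$ over $[r,A]$, we obtain
$$\psi'(r)\chi(r)=\frac\lambda{\theta+\lambda}\int_0^rW\chi\,d\omega,$$
$$\omega(A)f_\lambda(A)=\psi'(r)\phi(r)+\frac\lambda{\theta+\lambda}\int_r^AW\phi\,d\omega.$$
Step 1 gives $\psi'(r)\ge0$. Then (5.8) gives $f_\lambda(A)\ge0$, which proves (2.10).

*Step 5: the sign of $\zeta=G+\lambda f_\lambda$.* By (2.4) and (2.10),
$$(\mathcal L-\lambda\alpha)\zeta=1-2p.$$
Let $x_0=\sup\{x\le A:p(x)<1/2\}$, which exceeds $r$. By (5.9), $\zeta/\chi$ is strictly increasing on $(0,x_0]$. It vanishes at $r$, so $\zeta<0$ on $(0,r)$ and $\zeta>0$ on $(r,x_0]$.

If $x_0<A$, then $\zeta$ is positive at both ends of $[x_0,A]$, by Step 4. At a negative interior minimum we would have $\mathcal L\zeta-\lambda\zeta>0$, whereas $1-2p\le0$ there. So $\zeta\ge0$ on this interval too. ∎

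**Proof of Theorem 2.3:** (i) Use the switching level $r=r_K$ for all $\gamma$, and let $H(A)=\gamma$. By (5.5), $f'=-Q/\omega$ on $[r,\infty)$. This is negative and tends to zero. Hence $f(A)<0$, and Lemma 2.2 gives
$$V_K(\gamma)\ge V_K^0(\gamma)\ge G(A).$$

Fix $0<\varepsilon<\sigma$ and put $F=f+\varepsilon H$. The derivative $f'$ is a running average of the increasing function $G$, so $f'\le-\sigma$ on $(0,r]$. Thus $F'<0$ there. Also $F\to\infty$ at infinity, because $H'\ge1/K$. Therefore $F$ attains its minimum at some $x_\varepsilon>r$.

The function $v=F-F(x_\varepsilon)$ is nonnegative, and $\mathcal Lv=\alpha G+\varepsilon$. So it satisfies (2.9) for every $\lambda$. Choose $A'$ with $H(A')=\gamma+H(x_\varepsilon)$. The test $T(x_\varepsilon,A')$ is feasible, and Lemma 2.4 gives
$$V_K(\gamma)\le G(A')+\varepsilon\le G(A)+KH(x_\varepsilon)/A+\varepsilon.$$
Letting $\gamma\to\infty$ and then $\varepsilon\to0$, we see that both values equal $G(A)+o(1)$.

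We have $q(r)=q_K$. The equation $\Delta(z_K)=0$ says that $H'(\infty)=1/q_K$, so $A\sim q_K\gamma$. Substituting this and $E_1(1/A)=\log A-\mathbf C+o(1)$ into (5.3) gives (2.11).

(ii) Let $r=r_*$ and $A=A_*$. By Theorem 2.2, $V_K(\gamma)=G(A)$ for $K\ge17$.

For fixed $z$, $\Delta(z)$ tends to $1/\{e^zE_1(z)\}-1-z$, which is negative by Jensen's inequality. Hence $z_K\to\infty$ and $\rho\to0$. By (5.7), $\delta(r)\le\rho^2\to0$, so $\beta\to0$. Formulas (5.1) and (5.2) give
$$p_0=\rho-2\rho^2+O(\rho^3),\qquad\sigma\sim\rho^2.$$

Put $x=re^y$ and $\ell=\log(A/r)$. For $y\ge0$ we have $\omega=\exp\{\beta(1-e^{-y})\}$. Since $1/K=\beta\rho$, the equation $H(A)=\gamma$ becomes
$$\gamma=\int_0^\ell\frac{1-(1-\beta\rho)/\omega}\beta\,e^y\,dy.\tag{5.10}$$
The integrand is positive and tends locally uniformly to $e^y-1$. Hence $\ell\to\nu$.

By (5.3),
$$dG/dy=1-(1-p_0)e^{-y}-\beta e^{-y}G.\tag{5.11}$$
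So $G\to y-1+e^{-y}$ and $\int_0^yGe^{-s}ds\to e^{-y}(\sinh y-y)$, uniformly on bounded sets. Since $d\omega=\beta\omega e^{-y}dy$, the equation $f(A)=0$ gives
$$\sigma(e^\nu-1)\sim\beta\int_0^\nu(\sinh y-y)\,dy.$$
Therefore $K\rho^3=\rho^2/\beta\to\kappa$. This proves the claim about $r_*$, and it shows that $\beta$ has order $\rho^2$.

Let $\Sigma=\sinh\nu-\nu$ and $\ell'=\ell+\log(1+\rho)$. Expanding (5.10) and integrating (5.11), we obtain, up to $o(\rho^2)$,
$$\gamma=(1+\rho)(e^\ell-1)-\ell-\beta\Sigma=e^{\ell'}-1-\ell'-\tfrac12\rho^2-\beta\Sigma,$$
$$G(A)=\ell-(1-p_0)(1-e^{-\ell})-\beta e^{-\nu}\Sigma=\ell'-1+e^{-\ell'}+(e^{-\nu}-\tfrac32)\rho^2-\beta e^{-\nu}\Sigma.$$
The first line gives $(e^\nu-1)(\ell'-\nu)=\rho^2/2+\beta\Sigma+o(\rho^2)$. When this is inserted in the second line, the terms in $\beta$ cancel and
$$G(A)=\nu-1+e^{-\nu}-\tfrac32(1-e^{-\nu})\rho^2+o(\rho^2).$$
Since $\rho^2\sim(\kappa/K)^{2/3}$, this is (2.12). ∎
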